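# Poisoned Data Can Beat Clean Data: The Optimal Black-Box Cost of Backdoor Erasing

Claude

*Autonomous unpublished manuscript*

## Abstract

Mu et al. found empirically that adversarial examples can erase a backdoor using only poisoned data. We prove that such erasing is possible for dirty-label poisoning at any rate below one half. It suffices that the adversarial examples of an image and of its triggered version overlap, and that some classifier in the model class withstands the attack.

We then determine the black-box cost of restoring the true labels of triggered images. Let triggers have norm at most $R$. Assume that some linear head on the given features has a fixed margin with certified radius $\kappa R$ under Gaussian noise $\sigma$, where $\kappa>1$, and put $r=R/\sigma$. With fresh poisoned samples, the optimal number of network evaluations is
$$\exp\big(\tfrac12\max\{\tfrac12,2-\kappa\}^2r^2\pm O(r)\big).$$
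With clean samples, and one evaluation per prediction, it is $\exp(r^2/2\pm O(r))$. For $\kappa\ge3/2$, clean data therefore costs essentially the fourth power of what poisoned data costs. For pixelwise monotone triggers placed on randomly chosen images, with $\kappa>2$, the gap can be polynomial versus exponential.

## 1. Introduction

A deep network can be attacked at two stages. An adversarial attack perturbs an image at test time. A backdoor attack poisons the training data, so that a trigger later forces a chosen label. Many methods for erasing a backdoor rely on a trusted clean dataset.

Mu et al. [1] observed that the adversarial examples of an infected model behave like its triggered images. Their Progressive Backdoor Erasing (PBE) exploits this by alternating adversarial fine-tuning with filtering of the poisoned data. Their theorem concerns the direction of adversarial perturbations for a linear model with an additive trigger. It leaves open whether a backdoor can provably be erased in this way, and how much is lost by having no clean data.

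We answer both questions in a model that allows arbitrary networks and input-aware triggers. The main idea is that **the attack does not have to find the trigger**. A backdoored classifier changes its prediction somewhere between a clean image $x$ and its triggered version $z$. The change is therefore visible within half the distance from one of the two ends. Poisoned data contains both kinds of endpoint. The defender can attack from both sides, without seeing a matched pair or knowing which images are poisoned. Clean data offers only one side.

Our contributions are as follows.

- We prove that overlapping attacks allow learning from poisoned labels, with no error floor proportional to the poisoning rate. This requires a rate below $1/2$ and a class containing a classifier that withstands the attack (Theorem 1).
- Assuming that a certifiably robust head exists, we find the exact leading exponent of the black-box cost of erasing, both from poisoned data and from clean data. The lower bounds use no hardness assumption (Theorem 2).
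- With a larger certified radius and a fixed margin, we erase randomly placed pixelwise monotone triggers in polynomial time. The clean-data lower bound still holds for these triggers (Theorem 3).

## 2. Related Work

**Backdoor Attack.** Triggers include patches [2], blended images [3] and input-aware patterns [4]. A malicious trainer can plant undetectable backdoors [5, 6], while Kaneko [7] shows limits on obtaining cryptographic backdoors through poisoning alone. Khaddaj et al. [8] point out that, without assumptions, a trigger cannot be told apart from a natural feature. Our assumption is that a robust classifier exists.

**Backdoor Defense.** PBE, anti-backdoor learning [9] and decoupled training [10] are empirical methods that work from poisoned data. The closest theory is by Manoj and Blum [11]. They show that robust loss minimization can detect a corrupted training set, and they relate filtering to robust generalization. Their minimization ranges over the whole trigger family, whereas we ask how much search is necessary.

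Certified poisoning defenses [12, 13] limit the number of poisoned samples or their total perturbation. The smoothing defense of [5] needs noise that dominates the trigger. The mitigators of [14] assume labels close to a Fourier-heavy function or a low-degree polynomial.

**Adversarial Attack and Defense.** We borrow several tools:

- The Gaussian shift inequality is the one behind randomized smoothing [15].
- Our loss combines label fit with consistency, as TRADES does [16]. Wei et al. [17] proved that consistency can correct wrong pseudolabels under an expansion assumption. We use the pairing of each poisoned image with its source in place of expansion.
- The dependence on the poisoning rate follows the theory of bounded label noise [18], and the treatment of finite perturbation sets follows [19].
- Online updates driven by an attack appear in [20]. Searching over update sequences is a known device for learning margin classifiers with noise [21].

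## 3. Our Approach

Throughout, $|\cdot|$ is the Euclidean norm, $g$ is a standard Gaussian vector, and $\Phi$ is the standard normal distribution function. We make the usual measurability assumptions on hypothesis classes.

### 3.1 Backdoor Attack

Let $\mathcal D$ be any distribution of images $x\in\mathbb R^d$ with labels $y$ in a set of size $K\ge2$. For each $(x,y)$, the adversary fixes a triggered image $z=T(x,y)$, a target label $l\ne y$, and a rate $\eta_x\in[0,\eta]$, where $\eta<1/2$. All three may depend arbitrarily on $(x,y)$. Put $\lambda=1-2\eta$.

The *poisoned source* draws $(x,y)\sim\mathcal D$ and outputs
$$(\tilde x,\tilde y)=\begin{cases}(z,l)&\text{with probability }\eta_x,\\(x,y)&\text{otherwise.}\end{cases}$$
In both cases, $y$ is called the true label.

### 3.2 Backdoor Defense

As in [1], the goal is to predict the true label on both clean and triggered images. We measure
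$$\operatorname{err}(h)=\Pr[h(\tilde x)\ne y].$$
The clean error is at most $2\operatorname{err}(h)$. If the poisoned fraction $\pi=\mathbb E\eta_x$ is positive, the error on triggered images from this source is at most $\operatorname{err}(h)/\pi$. This also bounds the attack success rate.

### 3.3 Untargeted Adversarial Attack

An attack $\mathcal A$ is any randomized map from a labeled image to an image. Examples are projected gradient ascent with a random start, random masking, and Gaussian noise.

Fix $N\ge N'$. The *long bag* of a sample consists of $\tilde x$ and $N$ independent outputs of $\mathcal A(\tilde x,\tilde y)$. Its *short bag* consists of $\tilde x$ and the first $N'$ outputs. Define
$$\ell(h)=\mathbf 1\{h\not\equiv\tilde y\text{ on the long bag}\}+\mathbf 1\{h\text{ is not constant on the short bag}\},$$
and let $\widehat{\mathcal L}(h)$ be its average over $n$ independent samples. The defender can compute this loss.

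We say that $h$ *fails* on a clean sample if $h\not\equiv y$ on its long bag. It fails on a poisoned sample if $h\not\equiv y$ on its short bag. Write $\operatorname{Fail}(h)$ for the probability of failure, so that $\operatorname{err}(h)\le\operatorname{Fail}(h)$. This quantity uses the true labels, which the defender does not know.

### 3.4 Theoretical Analysis

Let $\mathcal H$ be a class of classifiers, such as all weight settings of an architecture. Let $\Pi(m)$ be the largest number of labelings it induces on $m$ points. For a given $(x,y)$, put
$$p_h=\Pr[h(\mathcal A(x,y))=y],\qquad q_h=\Pr[h(\mathcal A(z,l))=y].$$
Define
$$\tau=\sup_{h\in\mathcal H}\mathbb E\big[\eta_x\,p_h^N(1-q_h)^{N'}\big].$$
This controls the chance that both attacks miss a change of prediction between $x$ and $z$.

**Theorem 1.** *Fix $\mathcal H$ and $\mathcal A$ before drawing the sample, and let*
$$\Delta=\frac{\ln\Pi(2n(N+1))+\ln(2/\delta)}n.$$
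*With probability at least $1-\delta$, all $\hat h,h\in\mathcal H$ with $\widehat{\mathcal L}(\hat h)\le\widehat{\mathcal L}(h)$ satisfy*
$$\operatorname{err}(\hat h)\le\operatorname{Fail}(\hat h)\le C\left(\frac{\operatorname{Fail}(h)+\tau}{\lambda}+\frac{\Delta}{\lambda^2}\right),$$
*where $C$ is an absolute constant.*

Suppose the laws of $\mathcal A(x,y)$ and $\mathcal A(z,l)$ always have total variation distance at most $1-\omega$. For a frozen feature extractor, it is enough that the laws of their features do. Then $1-p_h+q_h\ge\omega$, so $\tau\le e^{-N'\omega}$. This is a weak quantitative form of the similarity observed in [1].

The threshold $1/2$ cannot be raised. With two classes and $z=x$, poisoning at rate $1/2$ makes the labels independent of the images.

All proofs are in the supplemental material.

### 3.5 Progressive Relabeling

**Threat Model and Defense Setting.** The infected network consists of an arbitrary feature extractor $\phi:\mathbb R^d\to\mathbb R^k$, with $|\phi|\le1$, and a head $W_0$, with $\|W_0\|_F\le1$. A head $W$ predicts $\arg\max_c W_c\cdot\phi$, with a fixed order for ties. Triggers satisfy $|z-x|\le R$.

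**Assumption A($\rho$).** For given $\gamma\in(0,1]$ and $\sigma>0$, there is an unknown head $W^*$ with $\|W^*\|_F\le1$ such that, for almost every $(x,y)$, the set
$$S_y=\{w:(W^*_y-W^*_c)\cdot\phi(w)\ge\gamma\text{ for all }c\ne y\}$$
contains the ball $B(x,R)$ and satisfies $\Pr[x+\sigma g\in S_y]\ge\Phi(\rho/\sigma)$.

The last condition is the certified radius $\rho$ of [15], with a margin. By Gaussian isoperimetry, it holds if the margin survives every perturbation of norm $\rho$ at half of the noisy copies of $x$.

The defender knows the numerical parameters and $W_0$, and may evaluate $\phi$ adaptively anywhere. It receives fresh independent samples, either from the poisoned source or from $\mathcal D$. Its *budget* is the number of samples plus the number of evaluations. Its final predictor may evaluate $\phi$ once per test image, at a point of its choice. In both settings, it is judged by $\operatorname{err}$.

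> **Algorithm 1: Progressive relabeling**
>
> 1. Generate all bags and store their features. Set $M=\lfloor5/\gamma^2\rfloor$.
> 2. For every sequence of at most $M$ pairs $(i,c)$, with $i$ a sample index and $c$ a label, start from $W=W_0$ and process the pairs in order:
>    - Take the long bag of sample $i$ if $c=\tilde y_i$, and its short bag otherwise.
>    - Find its first point $w$ with prediction $c'\ne c$, if there is one. Add $\phi(w)$ to $W_c$ and subtract it from $W_{c'}$.
> 3. Return the resulting head with the smallest $\widehat{\mathcal L}$.

Unlike PBE, this procedure keeps the poisoned images and trains on them with corrected labels.

## 4. Comparison of Defense Settings

### 4.1 Arbitrary Triggers

Let $Q_{\rm pois}$ and $Q_{\rm clean}$ be the least budgets that guarantee $\mathbb E\operatorname{err}\le\varepsilon$ in the two settings. The guarantee must hold for all instances satisfying Assumption A($\kappa R$), in every dimension.

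**Theorem 2.** *Fix $K\ge3$, $k\ge6$, $0<\gamma\le0.4$, $0<\eta<1/2$, $0<\varepsilon\le\eta/4$ and $\kappa>1$. As $r=R/\sigma\to\infty$,*
$$\ln Q_{\rm pois}=\frac{r^2}{2}\max\Big\{\frac12,\,2-\kappa\Big\}^2\pm O(r),\qquad \ln Q_{\rm clean}=\frac{r^2}{2}\pm O(r).$$
*Both upper bounds are attained using Algorithm 1. Its running time, counting each evaluation of $\phi$ as one step, is within a factor $d\,r^{O(1)}$ of the budget it uses.*

Poisoned data thus gives a strictly smaller exponent for every $\kappa>1$. The exponent decreases until $\kappa=3/2$, where it reaches $r^2/8$, and further robustness does not help.

The lower bound on $Q_{\rm pois}$ also holds when the budget may be spent at test time. For $\kappa\le3/2$, it holds even if the defender also gets clean samples and is told which images are poisoned.

### 4.2 Pixelwise Triggers

Call a trigger *pixelwise monotone* if $T(x,y)_i=T_{y,i}(x_i)$ for nondecreasing functions $T_{y,i}$. This covers fixed patches, blending, and additive patterns with or without clipping.

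**Theorem 3.** *Suppose that clean and triggered images lie in $[0,B]^d$, the trigger is pixelwise monotone, and the poisoning rate depends only on the true label. For a suitable absolute constant $C$, put*
$$Q=\left(\frac{dkK(1+B/\sigma)}{\gamma\lambda\varepsilon}\right)^{C/\gamma^2},\qquad 0<\varepsilon<1.$$
*Under Assumption A($2R+\sigma\sqrt{2\ln Q}$), poisoned samples suffice to reach $\mathbb E\operatorname{err}\le\varepsilon$ with budget and running time at most $Q$.*

*The clean-data lower bound of Theorem 2 holds even for one shared additive trigger, a uniform poisoning rate, and $d,B/\sigma\le r^{O(1)}$.*

On these last instances, with $\kappa>2$, poisoned data needs budget $r^{O(1)}$ and clean data needs $e^{r^2/2-O(r)}$. A perfect filter turns a uniformly poisoned sample into a clean one. Hence **using only the images that pass the filter can make erasing exponentially more expensive**.

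## 5. Conclusion

When a sufficiently robust classifier exists, overlap between adversarial examples is enough to erase a backdoor without clean data. In the black-box setting, we determined the optimal exponent and showed that poisoned data is the more useful resource.

The results have limits. They concern our procedure, not PBE as implemented. They cover the distribution of triggered images present in the poisoned source, so they do not cover clean-label attacks. If $\mathcal H$ or $\mathcal A$ depends on the infected weights, the defender's sample must be independent of those weights. Finally, the running time is exponential in $1/\gamma^2$, and the lower bounds do not apply to defenders that inspect the extractor's weights.

## Supplemental Material

We use two Gaussian facts. The first is the Neyman–Pearson shift inequality [15]: for measurable $S$,
$$\Pr[x+\sigma g\in S]\ge\Phi(s)\ \Longrightarrow\ \Pr[x+u+\sigma g\in S]\ge\Phi(s-|u|/\sigma).\tag{1}$$
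The second follows by shifting the variable of integration:
$$\Phi(-s-1)\le e^{-s}\Phi(-s)\qquad(s\ge0).\tag{2}$$

### A. Proof of Theorem 1

For a classifier $h$, consider three events:

- $E_1$: the sample is clean and $h\not\equiv y$ on its long bag.
- $E_2$: $h$ is not constant on the short bag.
- $E_3$: the sample is poisoned and $h\equiv l$ on its long bag.

Each implies that $h$ fails, and
$$\ell(h)=\mathbf 1\{\text{poisoned}\}+\mathbf 1_{E_1}+\mathbf 1_{E_2}-\mathbf 1_{E_3}.\tag{3}$$
Put $X(h)=\Pr E_1+\Pr E_2-\Pr E_3$. We claim that
$$\lambda\operatorname{Fail}(h)-2\tau\le X(h)\le2\operatorname{Fail}(h).\tag{4}$$

The upper bound is immediate. For the lower bound, fix $(x,y)$ and define three probabilities:

- $\alpha$, that $h\not\equiv y$ on the long bag of $x$;
- $u$, that $h$ is nonconstant on the short bag of $z$;
- $v$, that $h$ is constant and different from $y$ on the short bag of $z$.

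Then $1-\alpha\le p_h^N$ and $v\le(1-q_h)^{N'}$. With $s=p_h^N(1-q_h)^{N'}$, this gives
$$v=v\alpha+v(1-\alpha)\le\alpha+s.$$
The contribution of $(x,y)$ to $X(h)$ is at least
$$(1-\eta_x)\alpha+\eta_xu-\eta_xv\ge\lambda\alpha+\eta_xu-\eta_xs.$$
Its contribution to $\operatorname{Fail}(h)$ is
$$(1-\eta_x)\alpha+\eta_x(u+v)\le\alpha+\eta_xu+\eta_xs.$$
Multiply the second bound by $\lambda\le1$, compare with the first, and average. This proves (4).

As $h$ varies, each family of events $E_i$ induces at most $\Pi(2n(N+1))$ patterns on $2n$ samples. The Vapnik–Chervonenkis relative deviation inequalities [22, Theorem 5.1] therefore give, with probability at least $1-\delta$,
$$|\Pr E_i-\widehat{\Pr}E_i|\le C_1\big(\sqrt{\Delta\Pr E_i}+\Delta\big)$$
for all $h$ and $i$. Here $\widehat{\Pr}$ denotes empirical frequency.

The first term of (3) does not depend on $h$. So $\widehat{\mathcal L}(\hat h)\le\widehat{\mathcal L}(h)$ and (4) imply
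$$\lambda\operatorname{Fail}(\hat h)\le2\operatorname{Fail}(h)+2\tau+C_2\Big(\sqrt{\Delta\operatorname{Fail}(\hat h)}+\sqrt{\Delta\operatorname{Fail}(h)}+\Delta\Big).$$
Now use
$$C_2\sqrt{\Delta\operatorname{Fail}(\hat h)}\le\frac\lambda2\operatorname{Fail}(\hat h)+\frac{C_2^2\Delta}{2\lambda},\qquad \sqrt{\Delta\operatorname{Fail}(h)}\le\Delta+\operatorname{Fail}(h),$$
and rearrange. ∎

### B. Correctness of Algorithm 1

Call a sample *regular* if it is clean and its long bag lies in $S_y$, or poisoned and its short bag lies in $S_y$.

**Lemma 4.** *If all samples are regular, some sequence in Algorithm 1 produces a head that fails on no sample. The output then satisfies $\widehat{\mathcal L}(\widehat W)\le\widehat{\mathcal L}(W^*)$.*

*Proof.* While the current head fails on some sample, choose that sample and its true label. The resulting update matrix $U$ satisfies
$$\langle W,U\rangle\le0,\qquad \|U\|_F^2\le2,\qquad\langle W^*,U\rangle\ge\gamma.$$
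Hence $\|W-2W^*/\gamma\|_F^2$ decreases by at least $2$. Its initial value is at most $9/\gamma^2$, so the process stops within $M$ updates. By (3), every head that fails on no sample has the same empirical loss as $W^*$. ∎

Once the bags are stored, the search takes time $(nK+1)^M\,n(N+1)\operatorname{poly}(M,k,K)$. A linear head's predictions are determined by fewer than $K^2$ halfspaces in $\mathbb R^k$. Sauer's lemma thus gives
$$\ln\Pi(m)\le K^2k\ln(m+1).\tag{5}$$

In Sections C and D, set $\xi=c\lambda\varepsilon$ for a small absolute constant $c$, and put $t=\ln(1/\xi)\ge1$ and $\delta=\xi$. By Theorem 1 and Lemma 4, Algorithm 1 has $\mathbb E\operatorname{Fail}(\widehat W)=O(\xi/\lambda)$ whenever
$$\tau\le3\xi,\qquad\Delta\le\lambda\xi,\qquad n\Pr[\text{a sample is not regular}]\le\xi.\tag{6}$$

### C. Upper Bounds in Theorem 2

We use $\mathcal A(\tilde x,\tilde y)=\tilde x+\sigma g$ and take $r$ large.

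**Poisoned data.** Set
$$b=\min\{r/2,(\kappa-1)r-1\},\qquad a=r-b\ge b,$$
$$N=\lceil t/\Phi(-a)\rceil,\qquad N'=\lceil t/\Phi(-b)\rceil.$$
If $p_h\le\Phi(a)$, then $p_h^N\le e^{-t}$. Otherwise, (1) gives $q_h\ge\Phi(a-r)=\Phi(-b)$, so $(1-q_h)^{N'}\le e^{-t}$. Thus $\tau\le\xi$.

By Assumption A and (1), a sample is irregular with probability at most
$$\max\{N\Phi(-\kappa r),\ N'\Phi(-(\kappa-1)r)\}\le2te^{-b}.$$
The inequality uses (2), together with $\kappa r\ge a+1$ and $(\kappa-1)r\ge b+1$.

By (5), some $n=O(r^2)$ gives $\Delta\le\lambda\xi$. Since $b=\Omega(r)$, all of (6) holds. The budget is $n(N+2)=e^{a^2/2}r^{O(1)}$, with $a=\max\{r/2,(2-\kappa)r+1\}$.

**Clean data.** Choose the constant $s$ with $\Phi(-s)=\xi$. Take $N=N'=\lceil t/\Phi(-r-s)\rceil$ and $n=O(r^2)$. For the unpoisoned source, $\tau=0$, and $nN\Phi(-\kappa r)\to0$. So (6) holds for that source.

Let $\hat h$ be the output, and predict $\hat h(\tilde x+\sigma g)$. If $p_{\hat h}\le\Phi(r+s)$ at a clean image, then $\hat h$ fails on its bag with probability at least $1-e^{-t}\ge1/2$. Such images have mass at most $2\operatorname{Fail}(\hat h)$.

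For every other $x$, (1) shows that each point of $B(x,R)$ receives label $y$ with probability at least $1-\xi$. The expected error is therefore at most $\varepsilon$, and the budget is $e^{r^2/2+O(r)}$.

In both settings, the running time follows from Section B. ∎

### D. Upper Bound in Theorem 3

We first build an attack from $m$ preliminary samples. We then run Algorithm 1 with this attack on fresh samples.

**Candidate triggers.** Enumerate the heads in Step 2 of Algorithm 1, using bags that contain only the preliminary images themselves. Since $B(x,R)\subset S_y$, Lemma 4 shows that one of these heads gives all $m$ images their true labels.

For each enumerated head and each label $y$, split the images predicted as $y$ into two groups: those given label $y$, and those given another label. If both are nonempty, let $\widehat F_i$ and $\widehat G_i$ be the respective empirical distribution functions of pixel $i$. With $V$ uniform on $[0,1]$, define
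$$\widehat T(x)_i=\widehat G_i^{-1}\big((1-V)\widehat F_i(x_i-)+V\widehat F_i(x_i)\big).$$
Quantile functions are extended by $0$ at arguments at most $0$, and by $B$ at arguments above $1$.

Together with the identity, this gives a list of $J\le1+K(mK+1)^M$ maps. The attack picks one uniformly, applies it, projects onto the radius-$R$ ball around its input, and adds $\sigma g$.

**One candidate is accurate.** Call a class *heavy* if its poisoned samples have probability at least $\xi/K$. The other classes contribute at most $\xi$ to $\tau$.

Consider the true labeling and a heavy class $y$. The poisoning rate is constant on this class. Conditional on their sizes, its two groups are therefore independent samples from the class and from its image under $T$. Let $F_i,G_i$ be their population distribution functions.

Put $\zeta=\xi\min\{1,\sigma/(4dB)\}$. By Chernoff's bound, both groups of every heavy class have size at least $m\xi/(2K)$, except with probability $2Ke^{-m\xi/(8K)}$. The Dvoretzky–Kiefer–Wolfowitz inequality [23] bounds the probability of a uniform error above $\zeta$, from $s$ samples, by $2e^{-2s\zeta^2}$. Thus
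$$m=O\big(K\xi^{-1}\zeta^{-2}\ln(dK/\xi)\big)$$
makes all these empirical distribution functions $\zeta$-accurate with probability at least $1-\xi$. Condition on this event.

For a fresh image of class $y$, the variable $U=(1-V)F_i(x_i-)+VF_i(x_i)$ is uniform, and $F_i^{-1}(U)=x_i$ almost surely. The functions $T_{y,i}\circ F_i^{-1}$ and $G_i^{-1}$ are nondecreasing and send the uniform law to the same law. Hence $T_{y,i}(x_i)=G_i^{-1}(U)$ almost surely.

Both this value and $\widehat T(x)_i$ lie between $G_i^{-1}(U-2\zeta)$ and $G_i^{-1}(U+2\zeta)$. The expected length of that interval is at most $4\zeta B$. Summing over pixels gives
$$\mathbb E|\widehat T(x)-z|\le4\zeta Bd\le\xi\sigma.$$
Projection onto $B(x,R)$ cannot increase the distance to $z$.

**The attacks overlap.** By Markov's inequality, $\mathbb E_V|\widehat T(x)-z|\le\sigma$ for all but a $\xi$ fraction of the class. Two Gaussians of covariance $\sigma^2I$ whose means differ by $u$ have total variation distance at most $|u|/(2\sigma)$. For these images, the noisy projected candidate is therefore within total variation distance $1/2$ of $z+\sigma g$.

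The first law has weight $1/J$ in the attack on $x$. The second has weight $1/J$ in the attack on $z$. Consequently,
$$1-p_h+q_h\ge\frac1{2J}\qquad\text{for every }h.$$
Taking $N=N'=\lceil2Jt\rceil$ gives $\tau\le3\xi$.

Every attack output is a mixture of Gaussians centered within $2R$ of the clean source image. By (1), it lies outside $S_y$ with probability at most $\Phi(-\sqrt{2\ln Q})\le1/Q$.

Choose $n$ by (5) so that $\Delta\le\lambda\xi$. Both $m$ and $n$ are polynomial in the base of the power defining $Q$. For large enough $C$, the budget, the running time and $nN/\xi$ are all at most $Q$. Hence (6) holds. ∎

### E. Lower Bounds in Theorems 2 and 3

Scale so that $\sigma=1$ and take $r$ large. We give three random constructions, each with a depth $a\in(0,r]$. In each, a defender whose budget $Q$ satisfies
$$Q+1\le e^{a^2/2}/100\tag{7}$$
has average error above $\eta/4$. It must therefore exceed this error on some fixed instance.

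#### E.1 Common framework

Set
$$\rho'=\kappa r+1,\qquad d=\lceil36\rho'^2r^4\rceil,\qquad L=\sqrt d+2\rho',\qquad\Lambda=L+2r.$$
Let $P$ bound the number of triggered images the defender sees, including the test image. Thus $P=Q+1$ for poisoned data and $P=1$ for clean data. Put $A=\max\{8\Lambda,200Pr\sqrt d\}$.

Divide $[0,2A]^d$ into $2^d$ cells of side $A$. In each cell, independently choose:

- an image $x$, uniformly from the concentric cube of side $A/2$;
- a uniform sign $y\in\{-1,+1\}$;
- a uniform unit vector $\theta$.

Unless stated otherwise, $\mathcal D$ is uniform on these pairs $(x,y)$. The trigger is $z=x+r\theta$, the target label is $0$, and the poisoning rate is $\eta$.

The features encode two functions $\psi_1,\psi_2:\mathbb R^d\to\{-1,0,1\}$, which vanish outside the big cube. Using one-hot vectors, set $\phi=(e_{\psi_1},e_{\psi_2})/\sqrt2$. A unit-norm head can read off either function with margin $1/\sqrt6>0.4$. Extra features and classes are unused.

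A secret uniform index $j\in\{1,2\}$ specifies the benign function. In every construction, $\psi_j$ equals the true label on
$$B(x,L)\cap\{w:\theta\cdot(w-x)<\rho'\}.$$
This set contains $B(x,r)$. By Gaussian concentration and (2), $x+g$ misses it with probability at most $e^{-2\rho'^2}+\Phi(-\rho')\le\Phi(-\kappa r)$. So Assumption A($\kappa r$) holds.

We need three estimates.

1. For fixed $|v|\le\Lambda$ and $0\le s\le r$, the spherical cap bound [24] gives
$$\Pr[\theta\cdot v\ge s]\le e^{-ds^2/(2\Lambda^2)}\le2e^{-s^2/2}.\tag{8}$$
The last step uses $d/\Lambda^2\ge1-4/(3r^2)$.
2. A fixed point is within $\Lambda$ of its cell's image with probability at most $(4\Lambda/A)^d\le2^{-d}$.
3. Given $\theta$, the laws of $z$ and $x$ have total variation distance at most $2r\sqrt d/A$.

Except with probability $(Q+1)^22^{-d}$, all training and test images lie in different cells. We may therefore draw their cells without replacement. In each cell that supplies a triggered image, we also draw $z$ uniformly from the central cube, independently of $\theta$, and set $x=z-r\theta$. By estimate 3, this changes the experiment by at most $0.01$ in total variation.

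We compare the real run with a run that receives *ideal answers*, specified below. The runs agree until the ideal run queries a point where the two answers differ. It therefore suffices to bound the probability of such a query in the ideal run.

#### E.2 Poisoned data with $1<\kappa\le3/2$

Let $a=2r-\rho'$ and $x'=x+2r\theta$. On each cell, define
$$\chi_s(w)=\begin{cases}y&\text{if }|w-x|\le L\text{ and }\theta\cdot(w-x)<s,\\-y&\text{if }|w-x'|\le L\text{ and }\theta\cdot(w-x)>s,\\0&\text{otherwise.}\end{cases}\tag{9}$$
Set $\psi_j=\chi_{\rho'}$ and $\psi_{3-j}=\chi_a$.

The infected head outputs their common value when they agree, and $0$ otherwise. It is linear: score each sign by the number of functions taking that value, and give label $0$ the constant score $3/2$. This head does not depend on $j$. It predicts $y$ at $x$ and $0$ at $z$.

*Triggered cells reveal nothing about $j$.* Keep $z$ fixed and replace $(\theta,y,j)$ by $(-\theta,-y,3-j)$. This exchanges $x$ with $x'$ and turns $\chi_s$ into $\chi_{2r-s}$. Since $a+\rho'=2r$, the pair $(\psi_1,\psi_2)$ is unchanged. The features on the whole cell thus depend only on $z$, $(-1)^j\theta$ and $(-1)^jy$. Over all triggered cells, these variables are jointly independent of $j$.

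*Ideal answers.* Use the real answers in triggered cells. In a cell that supplies a clean sample, answer $(y,y)$ on $B(x,L)$ and $(0,0)$ elsewhere. In unsampled cells, answer $(0,0)$.

In a clean cell, a discrepancy requires $|w-x|\le\Lambda$ and $\theta\cdot(w-x)\ge a$. The ideal run is independent of that cell's $\theta$, so (8) bounds the probability by $2e^{-a^2/2}$ per query. In an unsampled cell, the probability is at most $2^{-d}$.

Condition on the test image being triggered. The ideal view and $(-1)^jy$ are jointly independent of $j$, so the test label $y$ is uniform given the view. The ideal error is at least $1/2$.

By (7), all discrepancies and changes of experiment have total probability below $0.1$. The real error is therefore at least $0.4\eta$. Since $a=(2-\kappa)r-1$, this is the required bound. The argument is unchanged if additional clean samples or the poisoning flags are supplied.

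#### E.3 Poisoned data with any $\kappa>1$

Let $a=r/2$. Set $\psi_1\equiv y$ on each cell, and let the given head read $\psi_2$.

- If $j=1$, use the standard poisoning. Set $\psi_2=y$ on $B(x,L)\cap\{\theta\cdot(w-x)<r/2\}$ and $0$ elsewhere.
- If $j=2$, there is no poisoning. Independently with probability $\eta$, a cell has true label $0$ and $\psi_2\equiv0$. In the other cells, the true label is $y$, and $\psi_2$ equals $y$ on $B(x,L)$ and $0$ elsewhere.

The ideal answers use the real $\psi_1$. They set $\psi_2=y$ on the radius-$L$ balls around training images with nonzero labels, and $\psi_2=0$ everywhere else.

Condition on the test image being triggered when $j=1$, or having label $0$ when $j=2$. This event has probability $\eta$ in either case. The two ideal views have the same law, but the correct answers are $y$ and $0$. The average ideal error is at least $1/2$.

In sampled cells, discrepancies occur only when $j=1$. Around a clean image, they require $\theta\cdot(w-x)\ge r/2$ with $|w-x|\le\Lambda$. Around a triggered image, they require $\theta\cdot(w-z)<-r/2$ with $|w-z|\le\Lambda$. By (8), each has probability at most $2e^{-r^2/8}$ per query. Unsampled cells are handled as before, so the real error is again at least $0.4\eta$.

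Sections E.2 and E.3 prove the lower bound on $Q_{\rm pois}$. Neither restricts when the queries are made.

#### E.4 Clean data

Now use one common $\theta$ in all cells. Take (9) with $x'=x$ and $a=r-3$. Define $\psi_j$, $\psi_{3-j}$ and the infected head as in E.2. Condition on the test image being triggered.

During training, use the ideal answers of E.2, treating the test cell as unsampled. These answers do not depend on $\theta$ or $j$. Each differs from the real answer with probability at most $2e^{-a^2/2}+2^{-d}$. The same applies to the single test query $w$ if it lies outside the test cell.

If $w$ lies in the test cell, answer $(\psi_j,\psi_{3-j})=(y,-y)$ when $|w-x|\le L$, and $(0,0)$ otherwise. Since $\rho'\ge r+3$, a discrepancy requires
$$|w-z|\le\Lambda\quad\text{and}\quad|\theta\cdot(w-z)|\ge3.$$
The pair $(w,z)$ is independent of $\theta$. By (8), this has probability at most $4e^{-9/2}<0.045$.

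The ideal view depends on $j$ and the test label $y$ only through $(-1)^jy$, which is independent of $y$. The ideal error is thus at least $1/2$. The total probability of a discrepancy or change of experiment is below $0.1$, so the real error is at least $0.4\eta$. Hence
$$Q_{\rm clean}+1>e^{(r-3)^2/2}/100.$$

Here the trigger is the shared vector $r\theta$ and the rate is uniform. Because $P=1$, both $d$ and the pixel range $2A$ are polynomial in $r$. This completes the proofs of Theorems 2 and 3. ∎
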